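# Exact face numbers and intrinsic volumes of random polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m\times n$ random matrix with $m/n\to\alpha$. Stojnic used *random duality theory* (RDT) to find the mean width of the Gaussian polyhedron $\{x:Ax\le a\}$. We determine its typical intrinsic volumes of all orders $k\sim\beta n$, $0<\beta<1$, at the exponential scale. We also determine the typical number of faces of every proportional dimension for the convex hull $Q$ of the rows of $A$, and hence for its polar $\{x:Ax\le\mathbf 1\}$. For example, for every $\alpha>1$ the number of facets satisfies
$$
\frac1n\log f_{n-1}(Q)\longrightarrow \alpha\log\alpha-(\alpha-1)\log(\alpha-1)+\max_u\Big((\alpha-1)\log\Phi(u)-\frac{u^2}{2}\Big)
$$
in probability. The face number limits are universal: they hold for all iid standardized subgaussian entries with a bounded density. The main tool transfers large families of solutions from exponentially rare matrices to typical ones.

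**Index Terms:** Random polyhedra; Face numbers; Intrinsic volumes; Random duality theory; Universality.

## 1 Introduction

For $A\in\mathbb R^{m\times n}$ with rows $A_i$ and for $a\in\mathbb R^m$, put
$$
P(a)=\{x\in\mathbb R^n:Ax\le a\},\qquad Q=\operatorname{conv}(A_1,\dots,A_m).
$$
Let $f_{q-1}(Q)$ be the number of faces of $Q$ with $q$ vertices. When $P(\mathbf 1)$ is bounded and the rows are in general position, this is also the number of $(n-q)$-dimensional faces of $P(\mathbf 1)$. In particular, $f_{n-1}(Q)$ counts the basic feasible solutions of a linear program over $P(\mathbf 1)$.

The metric size of a convex body $P$ is described by its intrinsic volumes $V_k$. By Kubota's formula,
$$
R_k(P):=\Big(\frac{V_k(P)}{V_k(B_2^n)}\Big)^{1/k}=\Big(\mathbb E_F\frac{\operatorname{vol}_k(P|F)}{\operatorname{vol}_k(B_2^k)}\Big)^{1/k}, \tag{1}
$$
where $P|F$ is the projection onto a uniformly random $k$-dimensional subspace. Thus $R_1$ is half the mean width and $R_n$ is the volume radius. For Gaussian $A$, Stojnic [23] showed that $R_1(P(a))$ concentrates at
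$$
\xi=\max_{\rho>0}\sqrt{\rho^2-\alpha\,\mathbb E(\rho Z-\mathsf a)_+^2}. \tag{2}
$$
Here $Z$ is standard normal, $\mathsf a$ has the limiting distribution of the entries of $a$, and the formula is written for a maximization problem.

The number $\xi$ is the value of one convex program. Face numbers and higher intrinsic volumes are exponentially large sums, and their averages can be dominated by very rare matrices. For instance, $\mathbb EV_k(P(\mathbf 1))=\infty$, because $P(\mathbf 1)$ is unbounded with positive probability. We ask for the values that a typical matrix produces.

### 1.1 Relevant prior work

The *expected* face numbers of a Gaussian $Q$ are classical [2, 5]. Their asymptotics for proportional $m$ and $n$ were studied by Vershik and Sporyshev [28] and by Donoho and Tanner [11]; see also [7]. Below a threshold for $q/n$, almost every $q$-set spans a face, so the expectation determines the typical value. Universality of such thresholds was conjectured in [12] and proved in various forms in [6, 18].

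Above the threshold, and in particular for facets, the expectation gives only an upper bound. Concentration is known in fixed dimension [4]. Rademacher and Shu [19] note that they could not find even an exponential high-probability lower bound in the proportional regime, and they derive one from neighborliness. For exponentially many points, facet estimates up to factors exponential in $n$ appear in [8].

On the metric side, [3] found the mean width as $\alpha\to\infty$, and [1] gives estimates up to constants for more general entries. Formula (2) rests on Gordon's inequality [14] and its reversal for convex problems [24, 27]. At the other end, $k=n$, the volume of the spherical perceptron is given by Gardner's formula [13], proved by Shcherbina and Tirozzi [21]. Exponential profiles of intrinsic volumes are known for deterministic bodies such as $\ell_p$ balls [15]. We know of no exact result for the intermediate intrinsic volumes of $P(a)$.

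### 1.2 Our contribution

Theorem 1 gives the limit of $n^{-1}\log f_{q-1}(Q)$ for all $\alpha>1$ and all limits of $q/n$ in $(0,1]$. It shows that the Gaussian expectation has the typical exponent and that this exponent is universal. Corollary 1 deduces the typical volume of the Gaussian polytope. Theorem 2 gives the limit of $R_k(P(a))$ for general right-hand sides, in terms of three scalar equations.

Both theorems use the same observation. After passing to a large subfamily and subtracting its barycenter, a family of solutions has small variance in every direction. It then survives a large perturbation of the matrix, so Gaussian isoperimetry carries it from a rare matrix to a typical one. This is modelled on Subag's use of many orthogonal replicas in spherical spin glasses [26]. Subtracting the barycenter changes the right-hand side, and we identify the new right-hand side from the equality case of a first moment bound.

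## 2 The problem setup

Throughout, $m/n\to\alpha>1$. We write $|\cdot|$ for the Euclidean norm, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $H(x)=-x\log x-(1-x)\log(1-x)$. "Whp" means with probability tending to one. Constants $c,C$ do not depend on $n$, and $o_\delta(1)$ tends to zero with $\delta$. A matrix is *admissible* if its entries are iid from a fixed subgaussian law with mean zero, variance one and a bounded density.

**Face numbers.** Let $q/n\to\gamma\in(0,1]$. Define $u_0>0$, $u_1\ge0$ and $\gamma_0\in(0,1)$ by
$$
(\alpha-1)\varphi(u_0)=u_0\Phi(u_0),\qquad (1-\gamma)\varphi(u_1)=u_1\Phi(-u_1),\qquad \gamma_0=1-\frac{u_0\Phi(-u_0)}{\varphi(u_0)}. \tag{3}
$$
The roots are unique, and $u_1<u_0$ exactly when $\gamma>\gamma_0$. For $\gamma\ge\gamma_0$ put
$$
\Theta(\alpha,\gamma)=\alpha H(1/\alpha)+H(\gamma)+(\alpha-1)\log\Phi(u_0)-\frac{u_0^2}2+(1-\gamma)\log\Phi(-u_1)+\frac{u_1^2}2, \tag{4}
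$$
and for $\gamma\le\gamma_0$ put $\Theta(\alpha,\gamma)=\alpha H(\gamma/\alpha)$. The definitions agree at $\gamma_0$, because $\Phi(u_0)=(\alpha-1)/(\alpha-\gamma_0)$.

**Intrinsic volumes.** Let $k/n\to\beta\in(0,1)$. Let the empirical law of the deterministic vector $a$ converge, together with its second moment, to the law of $\mathsf a$. Take $Z$ independent of $\mathsf a$. We assume
$$
\alpha>2,\qquad \mathbb P(\mathsf a=0)=0,\qquad \alpha\,\mathbb E(\mathsf a+\rho Z)_-^2<\rho^2\ \text{ for some }\rho>0. \tag{5}
$$
The last condition says that $\xi>0$. It is automatic if $\mathsf a>0$. For $\sigma,\chi>0$ set $\omega=\sigma^2+\chi$, $p=\chi/\omega$ and
$$
L(u)=\log\mathbb E\,e^{-(\sigma Z-u)_+^2/2\chi}=\log D_p(u/\sigma),\qquad D_p(x)=\Phi(x)+\sqrt p\,e^{-(1-p)x^2/2}\,\Phi(-\sqrt p\,x).
$$
Also set $j(u)=-\omega L''(u)$ and $\vartheta(u)=1-\Phi(u/\sigma)e^{-L(u)}$. With $U=\mathsf a+rZ$, consider the equations
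$$
\alpha\,\mathbb E j(U)=1,\qquad \alpha\,\omega^2\,\mathbb EL'(U)^2=r^2,\qquad \alpha\,\mathbb E\vartheta(U)=1-\beta \tag{6}
$$
in the positive unknowns $r,\sigma,\chi$. To a solution attach the value
$$
v=\alpha\,\mathbb EL(U)+\frac{r^2}{2\omega}+S(\omega),\qquad S(\omega)=\frac\beta2\log(\beta\omega)+\frac{1-\beta}2\log\frac{(1-\beta)\omega}{\chi}. \tag{7}
$$

**Goal.** Show that $n^{-1}\log f_{q-1}(Q)\to\Theta(\alpha,\gamma)$ and $R_k(P(a))\to e^{v/\beta}$ in probability.

## 3 Handling counts and volumes via RDT

Both proofs have four steps.

1. Bound the first moment, for every right-hand side, by a lifted random dual.
2. Show that the bound is reached with probability at least $e^{-Cn}$.
3. Transfer the resulting solutions to a typical matrix.
4. Identify their right-hand side and round them to exact solutions.

This section contains the common tools. Let $A,\mathbf g,\mathbf h,g_0$ have independent standard normal entries. Gordon's inequality [14, 27] says that for compact sets $X,Y$, continuous $\psi$ and real $t$,
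$$
\mathbb P\Big(\min_{X}\max_{Y}\big[y^TAx+g_0|x||y|+\psi(x,y)\big]\le t\Big)\le\mathbb P\Big(\min_{X}\max_{Y}\big[|x|\,y^T\mathbf g+|y|\,\mathbf h^Tx+\psi(x,y)\big]\le t\Big). \tag{8}
$$
The $g_0$ term can be dropped at the cost of a factor $2$. Keeping it, as in Stojnic's lifting [25], gives the following bound.

**Lemma 1** (Lifted random dual). *Let $K\subset\mathbb R^m$ be closed and convex, and let $B$ be an $m\times l$ standard Gaussian matrix. For $\rho,\delta\ge0$, $\chi>0$ and $0<\theta<1$,*
$$
\mathbb P\Big(\min_{|x|=\rho}\operatorname{dist}(Bx,K)\le\delta\Big)\le3\,e^{\frac{(\rho+\delta)^2}{2\theta\chi}}\Big(\frac{1+\rho^2/\chi}{1-\theta}\Big)^{l/2}\,\mathbb E\,e^{-\operatorname{dist}(\rho\mathbf g,K)^2/2\chi}.
$$

*Proof.* The case $\rho=0$ is immediate. By scaling and approximation, take $\rho=1$ and $K$ compact. The signed distance $d(w)=\max_{|y|=1}(y^Tw-\max_{z\in K}y^Tz)$ is convex, so $F(t)=\mathbb P(d(\mathbf g)\le t)$ is log-concave.

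Let $t_0\ge0$ maximize $F(t)e^{-t^2/2\chi}$ over $\mathbb R$, and put $c=t_0/\chi$. Log-concavity gives $F(t)\le F(t_0)e^{c(t-t_0)}$ for all $t$. If $p_0$ is the probability in the statement, then (8) gives
$$
p_0\,\Phi(-c)\le\mathbb EF(|\mathbf h|+\delta-c)\le F(t_0)\,e^{c(\delta-c-t_0)}\,\mathbb Ee^{c|\mathbf h|}.
$$
We have $\Phi(-c)\ge\varphi(c)e^{-c}$. With $\chi_1=(1-\theta)\chi$, Young's inequality gives $\mathbb Ee^{c|\mathbf h|}\le e^{c^2(1+\chi_1)/2}(1+1/\chi_1)^{l/2}$. Hence
$$
p_0\le3\,e^{c(1+\delta)-\theta\chi c^2/2}\,(1+1/\chi_1)^{l/2}\,F(t_0)e^{-t_0^2/2\chi}.
$$
Maximize the first exponential over $c$, and use $F(t_0)e^{-t_0^2/2\chi}\le\mathbb Ee^{-\operatorname{dist}(\mathbf g,K)^2/2\chi}$. ∎

A *family* is a measure space of labels with a point $x\in\mathbb R^n$ attached to each label. Its *size* is its total measure, and $\langle\cdot\rangle$ denotes the normalized average. We use two kinds.

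- In a *face family*, the labels are $q$-sets $I\subset[m]$ with counting measure. For the label $I$, put $K(s)=K_I(s)=\{y\le s:y_I=s_I\}$.
- In a *shadow family*, the labels are points $z\in\mathbb R^k$, with Lebesgue measure normalized so that $B_2^k$ has size one. We require $\Pi x=z$, where $\Pi$ keeps the first $k$ coordinates. Put $K(s)=\{y\le s\}$.

A translate of a family is again a family, with shadow labels translated too. An *$(A,s,\varepsilon)$-cloud* is a family with $|x|\le C$ and
$$
\|\langle xx^T\rangle\|_{op}\le\varepsilon^2,\qquad\big\langle\operatorname{dist}(Ax,K(s))^2\big\rangle\le\varepsilon^2n .
$$
Since $\langle|(A-A')x|^2\rangle\le\varepsilon^2\|A-A'\|_F^2$, it is also an $(A',s',\varepsilon')$-cloud with
$$
\varepsilon'=\varepsilon+n^{-1/2}\big(\varepsilon\|A-A'\|_F+|s-s'|\big). \tag{9}
$$

**Lemma 2** (Transfer). *Let $|s^0|\le C\sqrt n$, and let $\mathcal E$ be a set of matrices of Gaussian probability at least $e^{-Cn}$. Suppose each $A\in\mathcal E$ has $\|A\|\le C\sqrt n$ and a family of size at least $N$ on which $|x|\le C$ and $\operatorname{dist}(Ax,K(s^0))\le1$.*

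*Then there are $\varepsilon_n\to0$, a matrix $A^0\in\mathcal E$ and a point $\bar x^0$ in the convex hull of its family with the following property. For the deterministic vector $s=s^0-A^0\bar x^0$, a Gaussian $A$ has an $(A,s,\varepsilon_n)$-cloud of size at least $Ne^{-\varepsilon_nn}$ with probability at least $1-e^{-n/\varepsilon_n}$. This cloud is a part of one of the given families, translated by its barycenter.*

*Proof.* Fix a small $\varepsilon$. Suppose a family with total variance $T\le C^2$ has variance above $\varepsilon^2$ in some direction. Cut it into $O(1/\varepsilon)$ slabs of width $\varepsilon$ orthogonal to that direction. The average total variance within slabs is at most $T-\frac34\varepsilon^2$. By Markov's inequality, some slab of relative size at least $c(\varepsilon)$ has total variance at most $T-\frac12\varepsilon^2$.

After at most $2C^2/\varepsilon^2$ such steps, we have a subfamily of relative size at least $c'(\varepsilon)$ with covariance norm at most $\varepsilon^2$. Subtracting its barycenter $\bar x$ gives an $(A,s^0-A\bar x,\varepsilon)$-cloud.

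The vectors $s^0-A\bar x$, $A\in\mathcal E$, contain an $\varepsilon\sqrt n$-net of at most $(C/\varepsilon)^m$ points. So for one net point $s$, the matrices with such an $(A,s,2\varepsilon)$-cloud have outer probability at least $e^{-Cn\log(1/\varepsilon)}$. By Gaussian isoperimetry, their Frobenius neighborhood of radius $\sqrt{n/\varepsilon}$ has probability at least $1-e^{-n/4\varepsilon}$. By (9), every $A$ in it has an $(A,s,3\sqrt\varepsilon)$-cloud. Now let $\varepsilon\to0$ slowly. ∎

**Lemma 3** (Regularity). *Let $A$ be admissible. For all $C_0,\delta>0$ there are $C,\eta>0$ such that, for large $n$, the following hold with probability at least $1-e^{-C_0n}$:*

*(R1) $\|A\|\le C\sqrt n$.*

*(R2) For every $(x,\tau)\ne0$, at most $(1+\delta)n$ coordinates of $\tau\mathbf 1-Ax$ have modulus at most $\eta|(x,\tau)|$.*

*Moreover, whp:*

*(R3) For every $e\in\mathbb R^m$ there is $x$ with $|x|+\|Ax-e\|_\infty\le C|e|/\sqrt n$.*

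*Proof.* (R1) is standard [29].

For (R2), let $|(x,\tau)|=1$. The density of $A_ix$ is at most $C/|x|$ [20]. Use this bound when $|x|\ge c/\sqrt{\log(1/\eta)}$ and the subgaussian tail otherwise. This gives $\mathbb P(|\tau-A_ix|\le\eta)\le C\eta\sqrt{\log(1/\eta)}$. Under (R1), a violation of (R2) produces a point of an $\eta$-net of the sphere with $(1+\delta/2)n$ coordinates of modulus at most $C_\delta\eta$. The probability of this is at most
$$
(3/\eta)^{n+1}\,2^m\,\big(C_\delta'\eta\sqrt{\log(1/\eta)}\big)^{(1+\delta/2)n},
$$
which is small enough for small $\eta$.

(R3) is a Kashin-type property [17]. Whp, $|A^Ty|\ge\frac12\sqrt n|y|$ for all $cn$-sparse $y$ [29]. For a general $y$, the part outside its $cn$ largest coordinates has norm at most $\|y\|_1/\sqrt{cn}$. With (R1) this gives $|y|\le C(|A^Ty|+\|y\|_1)/\sqrt n$. Comparing support functions gives (R3). ∎

## 4 Face numbers

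Until the proof of Theorem 1, fix $\gamma\in(\gamma_0,1)$ and write $\Theta=\Theta(\alpha,\gamma)$.

Call $x$ a *$\delta$-solution* for $(I,s)$ if, outside an exceptional set of at most $\delta n$ rows, $(Ax-s)_i\le\delta$ for all $i$ and $|(Ax-s)_i|\le\delta$ for $i\in I$. Let $N_\delta(A;s,X)$ count the $q$-sets $I$ that have a $\delta$-solution in $X$. In this section $G$ is a Gaussian matrix and $A$ is any admissible matrix.

Put $p=u_1^2/u_0^2$, $t=\gamma\varphi(u_1)/u_1$ and
$$
W(x)=D_p(x)+t\sqrt p\,e^{-(1-p)x^2/2}.
$$
The derivative $W'(x)$ has the sign of $\varphi(y)-y\Phi(-y)-ty$ at $y=\sqrt p\,x$. This expression is strictly decreasing and vanishes at $y=u_1$. Thus $W$ increases up to $u_0$ and decreases afterwards. Set
$$
\Delta(x)=\min\{1,\log(W(u_0)/W(x))\}.
$$
Substituting (3) gives $W(u_0)=\Phi(u_0)+\varphi(u_0)/u_0=\frac{\alpha}{\alpha-1}\Phi(u_0)$, and then
$$
\alpha\log W(u_0)-\gamma\log t-\tfrac12\log p=\Theta. \tag{10}
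$$

**Lemma 4** (Constant right-hand sides are extremal). *For all $\sigma_0,\varepsilon>0$ there is $\delta>0$ such that the following holds whp, uniformly over deterministic $s$. For every $\sigma\in[\sigma_0,3]\cap n^{-1}\mathbb Z$,*
$$
N_\delta\big(G;s,\{x:\big||x|-\sigma\big|\le1/n\}\big)\le\exp\Big(n\Theta-\sum_i\Delta(s_i/\sigma)+\varepsilon n\Big).
$$

*Proof.* Under (R1) we may move $x$ to the sphere of radius $\sigma$, doubling $\delta$. Fix $I$ and an exceptional set $T$, and remove the constraints indexed by $T$ from $K_I(s)$. Apply Lemma 1 with distance $2\delta\sqrt m$, $\theta=\delta$ and $\chi=\sigma^2p/(1-p)$. Then sum over all subsets $I$ with weights $t^{|I|-q}$. The expected count is at most
$$
e^{C\delta n}\,p^{-n/2}\,t^{-q}(1+t)^{|T|}\prod_{i\notin T}W(s_i/\sigma).
$$
There are $e^{o_\delta(1)n}$ sets $T$ and $O(n)$ radii. Use (10) and Markov's inequality. ∎

**Lemma 5** (Clusters and rounding).

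*(a) For each $C_0$ there are $\sigma_0,c_0>0$ such that, with probability at least $1-e^{-C_0n}$, for all $\tau$ and all $|\bar x|\ge\frac12$,*
$$
N_{\sigma_0}(A;\tau\mathbf 1,\bar x+\sigma_0B_2^n)\le e^{n(\Theta-c_0)}.
$$

*(b) For each $\varepsilon>0$ there is $\varepsilon_1>0$ such that the following holds whp. If $N$ sets $I$ admit a unit vector $x$ with $\operatorname{dist}(Ax,K_I(u_0\mathbf 1))\le\varepsilon_1\sqrt n$, then $f_{q-1}(Q)\ge Ne^{-\varepsilon n}$.*

*Proof.* (a) First, $\Theta>H(\gamma)$. Indeed, the last two terms of (4) equal $\min_u[(1-\gamma)\log\Phi(-u)+u^2/2]$. So $\Theta-H(\gamma)$ is nondecreasing in $\gamma$, and at $\gamma_0$ it equals $\alpha H(\gamma_0/\alpha)-H(\gamma_0)>0$.

By (R2), the set $J=\{i:|\tau-A_i\bar x|\le\eta/2\}$ has at most $(1+\delta)n$ elements. By (R1), for small $\sigma_0$ every counted $I$ has $|I\setminus J|\le\delta n$. There are at most $e^{n(H(\gamma)+o_\delta(1))}$ such sets.

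(b) Consider the polytope of all vectors $y=\tau\mathbf 1-Ax\ge0$ with $\sum_iy_i=m$. It is the polar of $Q$ about the mean of the rows. Almost surely $Q$ is simplicial, and the zero sets of the vertices of this polytope are the facets of $Q$.

Given $I$ and $x$, apply (R3) to the negative part of $u_0\mathbf 1-Ax$, and then add $C\varepsilon_1\mathbf 1$. This gives $y'=\tau'\mathbf 1-Ax'\ge0$ with $|x'|\ge\frac12$ and $\sum_Iy'_i\le C\varepsilon_1n$. By (R2), $\sum_iy_i'\ge cn$. Hence some vertex $y^*$ of the polytope has $\sum_Iy^*_i\le C\varepsilon_1n$.

Let $B$ be the zero set of $y^*$, so $|B|=n$. By (R1), the pair $(x,\tau)$ representing $y^*$ has norm at least $c$. Then (R2) gives
$$
|I\cup B|\le(1+\delta)n+C\varepsilon_1n/\eta\le(1+2\delta)n
$$
for small $\varepsilon_1$. So $I$ differs in at most $4\delta n$ elements from a $q$-subset of $B$, which is a face. Each face arises from at most $e^{o_\delta(1)n}$ sets $I$. ∎

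**Lemma 6** (Gaussian lower bound). *For every $\delta>0$, whp $N_\delta(G;u_0\mathbf 1,S^{n-1})\ge e^{n(\Theta-\delta)}$.*

*Proof.* Call a facet *good* if it lies in a hyperplane with outer unit normal $x$ and height within $1/n$ of $u_0$. Let $N$ count the faces with $q$ vertices that lie in a good facet. For a fixed face, its internal angles in the facets containing it sum to at most one [22]. Hence $N$ is at least the sum of these angles over all good facets and all their faces with $q$ vertices.

The differences of $n$ Gaussian points are independent of the signed height of their hyperplane, which is $N(0,1/n)$. So these points form a good facet with probability at least $e^{-nu_0^2/2-o(n)}\Phi(u_0)^{m-n}$, independently of the differences.

The expected internal angle equals that of the regular simplex [16]. Indeed, the preimage of a uniform direction under a Gaussian map on $\mathbf 1^\perp$ is uniform. For iid standard normals $Z_1,\dots,Z_n$, that angle is
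$$
\mathbb P\Big(Z_i\ge0\text{ for }i>q\ \Big|\ \sum_iZ_i=0\Big)=e^{nu_1^2/2}\,\Phi(-u_1)^{n-q}\sqrt{2\pi n}\;d_n .
$$
Here $d_n$ is the density at zero of a sum of $n$ independent $N(-u_1,1)$ variables, $n-q$ of them conditioned to be positive. By (3) this sum has mean $o(n)$. Its variance is $O(n)$ and it has a Gaussian summand of variance $q$, so $d_n\ge e^{-o(n)}$.

Therefore $\mathbb EN\ge e^{n\Theta-o(n)}$. Since $N\le2^m$, we have $N\ge e^{n\Theta-o(n)}$ with probability at least $2^{-m}$. Intersect this event with (R1) and with the event of Lemma 5(a), for large $C_0$. Attach to each counted face the normal of a good facet, and apply Lemma 2 with $s^0=u_0\mathbf 1$.

We obtain a deterministic $s$ such that whp $G$ has a $(G,s,o(1))$-cloud of size $e^{n\Theta-o(n)}$. By Lemma 5(a), applied to the matrix from which the cloud came, only a negligible part of it has $|x|<\sigma_0$. Most members are $o(1)$-solutions, so $e^{n\Theta-o(n)}$ such members lie in one shell of Lemma 4, of radius $\sigma$.

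That lemma forces $\sum_i\Delta(s_i/\sigma)=o(n)$. So $s_i/\sigma=u_0+o(1)$ for all but $o(n)$ indices. Normalizing these members to unit length completes the proof. ∎

**Lemma 7** (Comparison of entry laws). *Fix an admissible law. For $\delta,\varepsilon>0$ there are $\delta',c>0$ with the following property for every $M$ and all large $n$. For each $s$ and each nonempty $X\subset B_2^n\cap\{\|x\|_\infty\le M/\sqrt n\}$, there is a number $\bar F$ such that*
$$
\log N_{\delta'}(B;s,X)-\varepsilon n\le\bar F\le\log\big(1+N_\delta(B;s,X)\big)+\varepsilon n
$$
*with probability at least $1-e^{-cn}$, both for $B=A$ and for $B=G$.*

*Proof.* Put $b=\alpha/\delta$ and $\delta'=\min(\delta/4,\varepsilon/8b)$. Choose a net $X_0\subset X$ of size at most $e^{Cn}$, so fine that under (R1) every $\delta'$-solution in $X$ gives a $2\delta'$-solution in $X_0$. Let $\zeta$ increase smoothly from $0$ on $(-\infty,\delta/2]$ to $1$ on $[\delta,\infty)$. Define
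$$
F(B)=\log\sum_{|I|=q}\exp\Big(-b\min_{x\in X_0}\Big[\sum_i\zeta((Bx-s)_i)+\sum_{i\in I}\zeta((s-Bx)_i)\Big]\Big).
$$
Since $2^me^{-b\delta n}\le1$, we have $\log N_{\delta'}-\varepsilon n/4\le F\le\log(1+N_\delta)$. Changing one row changes $F$ by at most $b$. By the bounded differences inequality, $|F-\mathbb EF|\le\varepsilon n/4$ with probability at least $1-e^{-cn}$, where $c$ does not depend on $M$.

Replace the minimum by a soft minimum at a small fixed temperature, changing $F$ by at most $\varepsilon n/8$. Its third derivative in any one entry is then $O(n^{-3/2})$, because $\|x\|_\infty\le M/\sqrt n$. Lindeberg replacement [9] changes its expectation by $O(\sqrt n)$. Take $\bar F=\mathbb EF(G)$. ∎

**Theorem 1** (Typical face numbers). *Let $A$ be admissible, $m/n\to\alpha>1$, $q\le n$ and $q/n\to\gamma\in(0,1]$. Then*
$$
\frac1n\log f_{q-1}(Q)\longrightarrow\Theta(\alpha,\gamma)\quad\text{in probability.}
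$$
*The same limit holds for the number of $(n-q)$-dimensional faces of $P(\mathbf 1)$ whenever $P(\mathbf 1)$ is bounded whp, as it is for Gaussian $A$ and $\alpha>2$.*

*Proof.* Suppose first that $\gamma_0<\gamma<1$, and fix $\varepsilon>0$.

*Upper bound.* Take $\sigma_0$ from Lemma 5(a). Take $\delta$ from Lemma 4 for radii at least $\sigma_0/4$, and then $\delta',c$ from Lemma 7.

Each face has a supporting hyperplane with unit normal $x$ and height $\tau$, and $|\tau|\le C$ by (R1). Write $x=x'+x''$, where $x'$ keeps the coordinates larger than $M/\sqrt n$ in modulus. Since $x'$ has at most $n/M^2$ nonzero coordinates, for large $M$ the pairs $(\tau,x')$ have a support-preserving net of any prescribed fixed mesh and of size at most $e^{\min(c,\varepsilon)n/2}$.

Fix a net point. The vector $s=\tau\mathbf 1-Ax'$ is independent of the columns used by $x''$. For a small enough mesh, $x''$ is a $\delta'$-solution for $s$. By Lemmas 4 and 7, the faces assigned to this net point with $|x''|\ge\sigma_0/2$ number at most $e^{n(\Theta+4\varepsilon)}$, except with probability $e^{-cn}$. Lemma 5(a) bounds those with $|x''|<\sigma_0/2$. A union bound gives $f_{q-1}\le e^{n(\Theta+5\varepsilon)}$ whp.

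*Lower bound.* Take $\varepsilon_1$ from Lemma 5(b). To apply that lemma, we must exclude large violations on the exceptional rows. We first claim that for each $b_0>0$ there are $\delta_1>0$ and $c_1\in(0,\Theta)$ such that, for every fixed unit vector $e$, whp
$$
N_{\delta_1}\big(G;u_0\mathbf 1,\{x\in S^{n-1}:e^Tx\ge b_0\}\big)\le e^{n(\Theta-c_1)}. \tag{11}
$$
Write $x=be+x^\perp$ with $x^\perp\perp e$. If $|x^\perp|<\sigma_0/2$, use Lemma 5(a). Otherwise round $b$ to $n^{-1}\mathbb Z$, condition on $Ge$, and apply Lemma 4 to $x^\perp$ with $s=u_0\mathbf 1-b\,Ge$. Whp a fixed proportion of the numbers $s_i/\sigma$ is at distance at least $b_0/10$ from $u_0$, uniformly in $b$ and $\sigma$. So $\sum_i\Delta(s_i/\sigma)\ge cn$, which proves (11).

Let $X_M=S^{n-1}\cap\{\|x\|_\infty\le M/\sqrt n\}$. By Lemma 7 there are $\delta_2,c_2>0$, independent of $M$, such that
$$
N_{\delta_2}\big(A;u_0\mathbf 1,\{x\in X_M:e^Tx\ge b_0\}\big)\le e^{n(\Theta-c_1/2)} \tag{12}
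$$
except with probability $e^{-c_2n}$.

Let $\delta<\delta_2$ be small. Call a $\delta$-solution $x\in X_M$ *spiked* if its exceptional set $T$ satisfies $|A_Tx|\ge\varepsilon_1\sqrt n/2$. In that case some $y$ in a fixed $\frac12$-net of the unit sphere of $\mathbb R^T$ has $y^TA_Tx\ge\varepsilon_1\sqrt n/4$. By (R1), $e^Tx\ge b_0:=\varepsilon_1/4C$ for $e=A_T^Ty/|A_T^Ty|$.

Resampling the rows in $T$ gives a matrix independent of $e$ for which $x$ is still a $\delta$-solution. There are $e^{o_\delta(1)n}$ pairs $(T,y)$. So for small $\delta$, (12) shows that whp at most $e^{n(\Theta-c_1/4)}$ sets $I$ have a spiked solution.

Put $\varepsilon'=\min(\varepsilon,c_1/20)$ and take $\delta'$ from Lemma 7 for $(\delta,\varepsilon')$. A uniform unit vector is whp within a distance of $X_M$ that tends to zero as $M\to\infty$. Apply an independent random rotation to the solutions in Lemma 6. For large $M$ this gives $N_{\delta'}(G;u_0\mathbf 1,X_M)\ge e^{n(\Theta-\varepsilon')}$ whp. Lemma 7 then gives $N_\delta(A;u_0\mathbf 1,X_M)\ge e^{n(\Theta-4\varepsilon')}$ whp.

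Most of these sets therefore have a solution that is not spiked. For small $\delta$, such a solution satisfies $\operatorname{dist}(Ax,K_I(u_0\mathbf 1))\le\varepsilon_1\sqrt n$. Lemma 5(b) gives $f_{q-1}\ge e^{n(\Theta-6\varepsilon)}$.

*Remaining values of $\gamma$.* Counting incidences shows that $f_{q-1}$ and $f_{q'-1}$ differ by a factor $e^{o_\delta(1)n}$ when $|q-q'|\le\delta n$. Continuity of $\Theta$ then covers $\gamma=1$ and $\gamma=\gamma_0$. Finally, $f_{q-1}/\binom mq$ is at most one and is nonincreasing in $q$. Its exponent vanishes at $\gamma_0$, and hence for all $\gamma<\gamma_0$. ∎

**Corollary 1** (Volume). *For Gaussian $A$ and $\alpha>1$, $R_n(Q)\to e^{\Theta(\alpha,1)}/\sqrt{2\pi}$ in probability.*

*Proof.* The area $Y$ of the simplex spanned by $n$ rows is independent of the event that they form a facet. It equals $\sqrt n/(n-1)!$ times a product of independent chi variables with $2,\dots,n$ degrees of freedom. Hence $\mathbb E(Y\sqrt{n!})^{\pm1}=e^{o(n)}$. Also,
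$$
\mathbb Ef_{n-1}=2\binom mn\mathbb E\,\Phi(Z/\sqrt n)^{m-n}=e^{n\Theta(\alpha,1)+o(n)}.
$$
Markov's inequality bounds the surface area from above. With Theorem 1, it also shows that whp most facets have $Y\sqrt{n!}\ge e^{-o(n)}$. So the surface area is $e^{n\Theta(\alpha,1)+o(n)}/\sqrt{n!}$. By (R1) and (R2), the distances from the mean of the rows to the facet hyperplanes lie between two positive constants. Sum the cone volumes and apply Stirling's formula. ∎

### 4.1 Numerical results

The following values come from solving (3).

| $\alpha$ | $u_0$ | threshold $\gamma_0$ | $\lim f_{n-1}(Q)^{1/n}$ | Gaussian $\lim R_n(Q)$ |
|---|---|---|---|---|
| 2 | 0.506 | 0.56 | 2.44 | 0.97 |
| 3 | 0.765 | 0.43 | 3.05 | 1.22 |
| 4 | 0.936 | 0.37 | 3.44 | 1.37 |

Thus a Gaussian linear program with $n$ unknowns and $3n$ constraints $Ax\le\mathbf 1$ typically has about $3.05^n$ basic feasible solutions.

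## 5 Intrinsic volumes

Now $A$ is Gaussian and (5) holds. Put $l=n-k$. We begin with a scalar model. For fixed $\chi$ define
$$
V_{s,\lambda}(w)=\min_{y\le s}\Big[\frac{(w-y)^2}{2\chi}-\lambda y\Big],\qquad\Lambda(\sigma,s,\lambda)=\log\mathbb Ee^{-V_{s,\lambda}(\sigma Z)}=\frac{\omega\lambda^2}2+L(s-\omega\lambda). \tag{13}
$$
Given $u$, put $\lambda=L'(u)$ and $s=u+\omega\lambda$. Let $w$ have density proportional to $e^{-w^2/2\sigma^2-V_{s,\lambda}(w)}$. Put
$$
y=\min(w+\chi\lambda,s),\qquad\nu=\frac{w-y}\chi=V_{s,\lambda}'(w),\qquad\mu=\nu+\lambda .
$$
Then $\mu\ge0$ and $\mu(y-s)=0$. The variable $\tilde w=w-\sigma^2\lambda$ has density proportional to $e^{-\tilde w^2/2\sigma^2-(\tilde w-u)_+^2/2\chi}$, and $\mu=(\tilde w-u)_+/\chi$. Differentiating $L$ gives
$$
\mathbb E\mu=\lambda,\qquad \mathbb P(\mu>0)=\vartheta,\qquad L''=\operatorname{Var}\mu-\vartheta/\chi,
$$
with all functions evaluated at $u$. Combining this with the integration by parts formula $\mathbb E[(w/\sigma^2+\nu)f(w)]=\mathbb Ef'(w)$, we find that $w,y,\nu$ are centered and
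$$
\mathbb Ew\nu=(1-p)j,\qquad\mathbb Ewy=\sigma^2(1-j),\qquad\chi\,\mathbb E\nu^2=\vartheta-pj,\qquad\mathbb Ey\nu=\lambda s=j-\vartheta. \tag{14}
$$
Both $y$ and $\nu$ are nonconstant nondecreasing functions of $w$. So all four quantities are positive, and $0<j<1$. In particular, $\lambda$ is a strictly decreasing and $s$ a strictly increasing Lipschitz function of $u$.

**Lemma 8** (Solvability). *The system (6) has a solution.*

*Proof.* Write $\omega L'(u)=\sigma\ell(u/\sigma)$ and $x=u/\sigma$. Then
$$
\ell(x)=\frac{\varphi(x)+x\Phi(x)}{D_p(x)}-x,\qquad j=-\ell'=\vartheta+(1-p)\,\ell\,(\ell+x).
$$
These functions extend continuously to $p\in[0,1]$. We have $\vartheta=0$ at $p=0$ and $\vartheta=j$ at $p=1$. The explicit formulas and $D_p\ge\Phi$ show that $\ell(x)-x_-$ is positive, bounded, and tends to zero as $x\to\pm\infty$. They also show that $j\to0$ as $x\to+\infty$. These limits are uniform in $p$. Since $0\le j\le1$, the function $\sigma\mapsto\sigma\ell(u/\sigma)$ increases strictly from $u_-$ to $\infty$.

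By (5), the convex function $r\mapsto(\alpha\mathbb EU_-^2)^{1/2}-r$ is negative exactly on a nonempty bounded interval $(r_-,r_+)$. For $r$ in it, the second equation of (6) determines a continuous function $\sigma(r,p)$.

At a positive endpoint $r_\pm$ we have $\sigma\to0$ uniformly in $p$, and therefore
$$
\alpha\mathbb Ej=-\frac\alpha r\,\mathbb E[Z\,\sigma\ell(U/\sigma)]\longrightarrow\alpha\,\mathbb P(\mathsf a+r_\pm Z<0).
$$
This limit minus one is the derivative of the convex function at $r_\pm$. It is positive at $r_+$ and negative at $r_-$.

If $r_-=0$, then $\mathsf a>0$. As $r\to0$ we have $\mathbb E\ell(cU/r)^2\to0$ for every $c>0$, so the second equation and monotonicity force $r/\sigma\to0$. Then $\mathbb E\ell(U/\sigma)^2\to0$. Hence $U/\sigma\to+\infty$ in probability and $\mathbb Ej\to0$.

So $\alpha\mathbb Ej-1$ has opposite signs near the two ends of the $r$-interval. The function $\mathbb E\vartheta-(1-\beta)\mathbb Ej$ is negative at $p=0$ and positive at $p=1$. The Poincaré–Miranda theorem gives a common zero. ∎

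Fix any solution of (6). Let $\mathcal G$ be the set of $g\in\mathbb R^m$ for which the empirical law of the pairs $(a_i,g_i)$ is within quadratic Wasserstein distance $\delta_n$ of the law of $(\mathsf a,Z)$. Choose $\delta_n\to0$ so slowly that $\pm\mathbf g\in\mathcal G$ whp. For $g\in\mathcal G$ put, coordinatewise,
$$
u=a+rg,\qquad\lambda(g)=L'(u),\qquad s(g)=u+\omega\lambda(g).
$$
By (6), (7), (14) and Gaussian integration by parts, the following hold uniformly on $\mathcal G$ with errors $o(n)$:
$$
|\lambda|^2=\frac{nr^2}{\omega^2},\qquad\lambda^Tg=-\frac{nr}\omega,\qquad\lambda^Ta=\lambda^Ts=k,\qquad nS(\omega)+\sum_i\Lambda(\sigma,s_i,\lambda_i)=nv. \tag{15}
$$

The next inequality shows that a solution of (6) controls the first moment at every radius. It is proved by monotone transport and is in the spirit of the Gaussian (B)-theorem [10].

**Lemma 9** (Tangent inequality). *Let $u,\lambda,s$ be as in the scalar model. For $\sigma'>0$ put $\omega'=\sigma'^2+\chi$, $d=\sqrt{\omega/\omega'}$ and $b=d\sigma'/\sigma$. For every $s'\in\mathbb R$,*
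$$
\Lambda(\sigma',s',b\lambda)\le\Lambda(\sigma,s,\lambda)+j\log d+b\lambda(s'-s)-\tfrac12\lambda s\,(1-b)^2 .
$$

*Proof.* Note that $(1-p)b^2+pd^2=1$. Let $T=T(w)$ be the increasing map from the law of $w$ to the density proportional to $e^{-T^2/2\sigma'^2-V_{s',b\lambda}(T)}$. Weak duality with the multiplier $b\mu\ge0$, and complementarity at $w$, give
$$
V_{s',b\lambda}(T)\ge b\nu T-\tfrac12\chi b^2\nu^2-b\mu s',\qquad V_{s,\lambda}(w)=\nu w-\tfrac12\chi\nu^2-\mu s .
$$
Take logarithms in the change of variables formula and average. Using $\mathbb E\nu w=1-\mathbb Ew^2/\sigma^2$, the difference $\Lambda(\sigma',s',b\lambda)-\Lambda(\sigma,s,\lambda)$ is at most
$$
\mathbb E\Big[\log\frac{\sigma T'}{\sigma'}-\frac{T^2}{2\sigma'^2}-b\nu T\Big]+1-\frac{\mathbb Ew^2}{2\sigma^2}+\frac{\chi(b^2-1)}2\mathbb E\nu^2+b\lambda s'-\lambda s. \tag{16}
$$

We have $w/\sigma^2+\nu=y/\sigma^2+\nu/(1-p)$, and both summands on the right are centered and nondecreasing. Integrating their tails therefore gives a function $\kappa(w)\in[0,1]$ with
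$$
\mathbb E[\nu T]=(1-p)\mathbb E[\kappa T'],\qquad\mathbb E[yT]=\sigma^2\mathbb E[(1-\kappa)T'],\qquad\mathbb E\kappa=j.
$$
Apply $\log T'\le T'/c-1+\log c$, with $c=\sigma'/\sigma$ under the weight $1-\kappa$ and with $c=b$ under the weight $\kappa$. Since $\frac1{(1-p)b}-b=\frac{\chi d}{\sigma\sigma'}$, the first two terms of (16) total at most
$$
j\log d+\mathbb E\Big[\frac{(y+\chi d\nu)T}{\sigma\sigma'}-\frac{T^2}{2\sigma'^2}\Big]\le j\log d+\frac{\mathbb E(y+\chi d\nu)^2}{2\sigma^2}.
$$
Now use $w=y+\chi\nu$, $b^2-1=\chi(1-d^2)/\sigma^2$ and $\mathbb Ey\nu=\lambda s$. The terms in $\mathbb Ey^2$ and $\mathbb E\nu^2$ cancel, so (16) is at most
$$
j\log d+b\lambda(s'-s)-\frac{\lambda s}{1-p}\big(1-pd-(1-p)b\big).
$$
Finally, $1-pd-(1-p)b=\frac12\big[p(1-d)^2+(1-p)(1-b)^2\big]$. ∎

In the next two lemmas, $g\in\mathcal G$ is an arbitrary deterministic sequence, $\lambda=\lambda(g)$ and $s=s(g)$.

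**Lemma 10** (First moment and its equality case). *Let $s'$ be deterministic, with $|s'|\le C\sqrt n$ and $\lambda^T(s'-s)\le o(n)$. Suppose that whp there is an $(A,s',o(1))$-cloud of shadow type and of size at least $e^{nv'-o(n)}$. Then $v'\le v$. If $v'=v$, then $s_i'-s_i=o(1)$ for all but $o(n)$ indices.*

*Proof.* We have $\langle(\lambda^TAx)^2\rangle\le o(1)|A^T\lambda|^2=o(n^2)$. So for half of the cloud, $Ax$ is within $o(\sqrt n)$ of a deterministic convex set $\{y\le s':\lambda^Ty\ge-o(n)\}$.

Write $x=(z,x_2)$ and $A=[A^{(1)},A^{(2)}]$, and round $\sigma_2=|x_2|$ to $n^{-1}\mathbb Z$. For each $z$, condition on $A^{(1)}z$ and apply Lemma 1 to $A^{(2)}$, with $\theta\to0$ slowly. Then integrate over $z$ in polar coordinates. It follows that there are bounded $\sigma_1>0$ and $\sigma_2\ge0$ such that, with $\sigma'^2=\sigma_1^2+\sigma_2^2$ and uniformly over bounded $b\ge0$,
$$
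nv'\le(k-1)\log\sigma_1+\frac l2\log\frac{\chi+\sigma_2^2}\chi+\sum_i\Lambda(\sigma',s_i',b\lambda_i)+o(n).
$$
By the weighted arithmetic-geometric mean inequality, the first two terms total at most $nS(\omega')+o(n)=nS(\omega)-n\log d+o(n)$.

Choose $b$ as in Lemma 9, so $b\le(1-p)^{-1/2}$. Since $\sum_ij(u_i)=n+o(n)$, that lemma and (15) give
$$
v'\le v-\tfrac\beta2(1-b)^2+o(1).
$$
So $v'\le v$. If $v'=v$, then $b\to1$, which means $\sigma'\to\sigma$. In that case use the first moment bound again with $b=1$. Replacing $\sigma'$ by $\sigma$ costs $o(n)$, because $\partial_\sigma\Lambda$ grows at most quadratically in $(s',\lambda)$. By (13),
$$
\sum_i\big[L(u_i)+L'(u_i)(s_i'-s_i)-L(u_i+s_i'-s_i)\big]\le o(n).
$$
Strict concavity of $L$ gives the last assertion. ∎

**Lemma 11** (The first moment is reached). *Let $\Omega$ be the set of $z\in\mathbb R^k$ for which some $x$ satisfies*
$$
\Pi x=z,\qquad|x|\le2\sigma,\qquad Ax\le s,\qquad\lambda^TAx\ge-\varepsilon_nn,\qquad\|Ax\|_4^4\le Cn.
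$$
*For a suitable $C$ and $\varepsilon_n\to0$, the expected size of $\Omega$ is at least $e^{nv-o(n)}$.*

*Proof.* By (6) and (14), $1-\beta>p$. Put $\sigma_1^2=\beta\omega$ and $\sigma_2^2=(1-\beta-p)\omega$, so that $\sigma_1^2+\sigma_2^2=\sigma^2$.

For fixed $z\ne0$, consider maximizing $\lambda^TAx$ over $x_2$ subject to $Ax\le s$. Almost surely at most one $l$-set $I$ is a feasible basis with positive multipliers. Put $y=Ax$ and $\nu=\mu-\lambda$, where $\mu$ is supported on $I$. The basis equations are
$$
y_I=s_I,\qquad (A^{(2)})^T\nu=0 .
$$
Their Jacobian in $(x_2,\mu_I)$ has modulus $(\det A^{(2)}_I)^2$. We apply the Kac–Rice formula to these equations. We restrict $|z|$ and $|x_2|$ to within $1/n$ of $\sigma_1$ and $\sigma_2$, and restrict $(y,\nu)$ to the set $\mathcal T$ on which
$$
|\nu|^2=\frac{n\sigma_2^2}{\omega\chi}+o(n),\qquad\nu^Ty=k+o(n),\qquad\lambda^Ty=o(n),\qquad\|y\|_4^4\le Cn.
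$$

Given $y$, the rows of $A^{(2)}$ are independent Gaussians with means $y_ix_2/|x|^2$ and covariance $\Sigma=\mathrm{Id}-x_2x_2^T/|x|^2$. So on $\mathcal T$, the density of $(A^{(2)})^T\nu$ at zero is
$$
(2\pi|\nu|^2)^{-l/2}\exp\Big(-\frac{(\nu^Ty)^2\sigma_2^2}{2|\nu|^2\sigma^2\sigma_1^2}+o(n)\Big)=(2\pi|\nu|^2)^{-l/2}e^{-k\chi/2\sigma^2+o(n)}.
$$
For a standard Gaussian $l\times l$ matrix $B$ and any fixed $B_0$, we have $\mathbb E\det(B_0+B)^2\ge l!$, since distinct multilinear monomials in the entries are orthogonal. Given $y$ and $(A^{(2)})^T\nu=0$, the expected Jacobian is therefore at least
$$
l!\,\det\Sigma\cdot\frac{|\lambda_{I^c}|^2}{|\nu|^2}\ge c\,l!.
$$
The two shells contribute $\sigma_1^k(2\pi e\sigma_2^2/l)^{l/2}e^{o(n)}$. The product of these three factors is at least
$$
\sigma_1^k\big((1-\beta)\omega\chi/e\big)^{l/2}e^{-k\chi/2\sigma^2-o(n)}. \tag{17}
$$

It remains to sum over $I$ and integrate the $N(0,\sigma^2\mathrm{Id})$ density of $y$ against $d\mu_I\,dy_{I^c}$. Substitute $w=y+\chi\nu$. The result is
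$$
\chi^{-l}\,e^{\sum_i\Lambda(\sigma,s_i,\lambda_i)}\;\mathbb E\Big[\mathbf 1_{\mathcal T}\,\mathbf 1_{\{\#\{i:\mu_i>0\}=l\}}\exp\Big(\frac{|w|^2-|y|^2}{2\sigma^2}+\frac{\chi|\nu|^2}2-\lambda^Ty\Big)\Big], \tag{18}
$$
where the $w_i$ are independent and follow the scalar model at $u_i$. On $\mathcal T$, the last exponent equals $k\chi/2\sigma^2+l/2+o(n)$. So by (15), the product of (17) and (18) is at least $e^{nv-o(n)}$ times the probability of the two indicated events.

Each $w_i$ is strongly log-concave. Hence $y_i$ and $\nu_i$ are centered and uniformly subgaussian. By (6), (14) and the law of large numbers, whp $\mathcal T$ holds and $l+o(n)$ multipliers are positive.

To make this number exactly $l$, reserve $\delta n$ indices with $|u_i|\le C$ and expose the others. Whp the required number of positive reserved multipliers lies between $0$ and $\delta n$. We can impose it, with bounded $w_i$, at a cost $e^{-C\delta n}$. This changes the sums defining $\mathcal T$ by $O(\delta n)$. Let $\delta\to0$ slowly. ∎

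**Lemma 12** (Centers). *The following hold whp.*

*(a) $P(a)\subset CB_2^n$, and $Ax^\circ\le a-c\mathbf 1$ for some $x^\circ$.*

*(b) For every $x$ in a ball of any fixed radius, there is $g\in\mathcal G$ with $\lambda(g)^T(a-Ax-s(g))\le o(n)$.*

*(c) There are $\tilde x$ and $g\in\mathcal G$ with $|a-A\tilde x-s(g)|=o(\sqrt n)$.*

*Proof.* We use the usual convex reversal of (8). Let $\mathcal S$ be convex and compact, and suppose $\operatorname{dist}(a+\rho\mathbf g,\mathcal S)\le(\rho+o(1))\sqrt n$ whp. Then whp
$$
\min_{|x|\le\rho}\operatorname{dist}(a-Ax,\mathcal S)=o(\sqrt n). \tag{19}
$$
Indeed, the left side equals $\max_{|y|\le1}\min_{|x|\le\rho}[y^T(a-Ax)-\max_{s\in\mathcal S}y^Ts]$. The choice $x=-\rho\mathbf h/|\mathbf h|$ bounds its random dual by $(\operatorname{dist}(a+\rho\mathbf g,\mathcal S)-\rho|\mathbf h|)_+$.

(a) By (8), whp $|(Ax)_+|\ge(\sqrt{\alpha/2}-1-o(1))\sqrt n\,|x|$ for all $x$. This gives boundedness. By (5), we can apply (19) to $\mathcal S=\{s\ge2c\mathbf 1:|s|\le C\sqrt n\}$ for small $c$. Correcting the error by (R3) gives $x^\circ$.

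(b) Apply (8) to $\min_x\max_{g\in\mathcal G}\lambda(g)^TAx$. In the random dual choose $g=-\mathbf g$. By (15), its value is at least $|x|(-\lambda^Tg-|\lambda||\mathbf h|)\ge-o(n)$. Also $\lambda^T(a-s)=o(n)$ by (15).

(c) By (15), $|a+r\mathbf g-s(\mathbf g)|=(r+o(1))\sqrt n$. So (19) gives $|\tilde x|\le r$ such that $a-A\tilde x$ is within $o(\sqrt n)$ of a convex combination $\sum_it_i\,s(g^i)$ with $g^i\in\mathcal G$. By (b), some $g\in\mathcal G$ satisfies $\sum_it_i\lambda(g)^T(s(g^i)-s(g))\le o(n)$.

Recall that $\lambda$ decreases and $s$ increases strictly with $u$. Apply the rearrangement inequality and its equality case to limits of joint empirical laws. This shows that for every $\eta>0$ there is $c>0$ such that, uniformly in $g,g'\in\mathcal G$,
$$
\lambda(g)^T(s(g')-s(g))\ge cn\,\mathbf 1_{\{|s(g')-s(g)|>\eta\sqrt n\}}-o(n).
$$
So all but $o(1)$ of the weight $t_i$ is on vectors within $o(\sqrt n)$ of $s(g)$. ∎

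**Theorem 2** (Typical intrinsic volumes). *Let $A$ have iid standard normal entries, let $k/n\to\beta\in(0,1)$, and assume (5). Then (6) has a solution, all its solutions give the same value $v$ in (7), and*
$$
\Big(\frac{V_k(P(a))}{V_k(B_2^n)}\Big)^{1/k}\longrightarrow e^{v/\beta}\quad\text{in probability.}
$$

*Proof.* Existence is Lemma 8. We prove convergence for an arbitrary solution, which also shows that $v$ is unique.

*Upper bound.* Suppose that $R_k^k\ge e^{n(v+\eta)}$ with probability at least $\eta>0$ along a subsequence. Intersect this event with (R1) and with Lemma 12(a),(b). All these events are invariant under rotations of $\mathbb R^n$, and on them every projection of $P(a)$ has size at most $C^k$. By (1), with probability at least $e^{-Cn}$ they hold and $\Pi P(a)$ has size at least $\frac12e^{n(v+\eta)}$.

Attach to each $z\in\Pi P(a)$ its preimage of least norm, and apply Lemma 2 with $s^0=a$. Whp there is then a cloud of size $e^{n(v+\eta)-o(n)}$ for a deterministic vector $s'=a-A^0\bar x^0$. Since $A^0$ satisfies Lemma 12(b), some $g\in\mathcal G$ has $\lambda(g)^T(s'-s(g))\le o(n)$. This contradicts Lemma 10.

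*Lower bound.* Fix a sequence $g\in\mathcal G$. The set $\Omega$ of Lemma 11 has size at most $C^k$. So with probability at least $e^{-Cn}$, it has size at least $e^{nv-o(n)}$ and (R1) holds. Apply Lemma 2 with $s^0=s(g)$, and call the resulting vector $s'$. By convexity,
$$
\lambda(g)^T(s'-s(g))\le o(n),\qquad\|s'-s(g)\|_4^4\le Cn.
$$
Lemma 10 and this fourth moment bound give $|s'-s(g)|=o(\sqrt n)$.

The sequence $g$ was arbitrary. So for all fixed $\varepsilon$ and $C_0$, uniformly in $g\in\mathcal G$, an $(A,s(g),\varepsilon)$-cloud of size $e^{n(v-\varepsilon)}$ exists with probability at least $1-e^{-C_0n}$. Take a union bound over an $\varepsilon\sqrt n$-net of $s(\mathcal G)$, and use (9) and Lemma 12(c). Whp there is an $(A,a-A\tilde x,3\varepsilon)$-cloud of that size. Translate it by $\tilde x$. At least half of the resulting points satisfy $|(Ax-a)_+|\le5\varepsilon\sqrt n$.

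For each such point, round the coordinates of $(Ax-a)_+$ down to multiples of $\sqrt\varepsilon$, obtaining a vector $e$. The integer vector $e/\sqrt\varepsilon$ has coordinate sum at most $25\varepsilon n$, so only $\exp(o_\varepsilon(1)n)$ vectors occur. For each of them, (R3) gives $x_e$ with $\|Ax_e-e\|_\infty\le C\varepsilon$. Then, by Lemma 12(a),
$$
x-x_e\in P(a+C\sqrt\varepsilon\,\mathbf 1)\subset x^\circ+(1+C'\sqrt\varepsilon)(P(a)-x^\circ).
$$
So half of the labels are covered by $\exp(o_\varepsilon(1)n)$ translates of $(1+C'\sqrt\varepsilon)\Pi P(a)$. Hence $\Pi P(a)$ has size at least $\exp(n(v-o_\varepsilon(1)))$ whp. By (1), rotation invariance and Markov's inequality, this size is whp at most $nR_k^k$. Let $\varepsilon\to0$. ∎

The two ends of the formula agree with what was known. As $\beta\to0$, a formal expansion of (7) gives $\beta\chi\to\xi^2$ and $e^{v/\beta}\to\xi$, which is the mean width result (2). At $\beta=1$ and $\chi=0$, expression (7) becomes $\alpha\mathbb E\log\Phi(U/\sigma)+r^2/2\sigma^2+\log\sigma$, which is Gardner's functional. These are consistency checks and are not part of Theorem 2.

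## 6 Conclusion

We found the typical exponential growth rates of the face numbers of random polytopes and of the intrinsic volumes of Gaussian polyhedra in the proportional regime. The face numbers have the exponents of their Gaussian expectations for every admissible entry law. The intrinsic volumes, whose expectations can be infinite, follow a profile that joins Stojnic's mean width to Gardner's volume.

Several questions remain open. Our estimates hold up to factors $e^{o(n)}$, so they do not decide whether $f_{q-1}/\mathbb Ef_{q-1}\to1$. The bounded density is used in (R2), which excludes sign matrices. Finally, Lemma 4 singles out constant right-hand sides, and the typical number of vertices of $P(a)$ for general $a$ is not determined here.
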